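# Mann-type iterations for zero points of accretive operators in reflexive Opial spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether reflexivity can replace uniform convexity in the weak convergence theorem for the algorithm $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ under Opial's condition. The operator is accretive, has a zero and satisfies the range condition on a closed convex set, and $\alpha_n\ge0$, $\sup\alpha_n<1$. We prove that weak convergence holds in all reflexive Opial spaces, for all such operators and all step sizes with $\inf r_n>0$, if and only if $\alpha_n\alpha_{n+k}\to0$ for every $k\ge1$. Summable errors are allowed. If this condition fails, for instance if $\alpha_n\equiv\frac12$, suitable step sizes produce divergence for a Lipschitz $m$-accretive operator on a renorming of $\ell_2$ with Opial's condition. The condition on the weights can be dropped when the duality mapping is weakly sequentially continuous at zero.

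*Key Words:* Accretive operator; Opial's condition; Proximal point algorithm; Hyperconvex space; Weak convergence.

*Mathematics Subject Classification:* Primary 47H06, 47J25; Secondary 46B20, 47H09.

## 1 Introduction-Preliminaries

Throughout, $E$ is a real Banach space, $\rightharpoonup$ stands for weak convergence, and
$$J(x)=\{f\in E^*: f(x)=\|x\|^2=\|f\|^2\}.$$
For reflexive $E$, we call $J$ *weakly sequentially continuous at zero* if $a_i\rightharpoonup0$ and $f_i\in J(a_i)$ imply $f_i\rightharpoonup0$. We call $E$ an *Opial space* [13] if
$$a_i\rightharpoonup a\ne b\quad\Longrightarrow\quad \liminf\|a_i-a\|<\liminf\|a_i-b\|.$$

An operator $A\subset E\times E$ is *accretive* if, whenever $v\in Ay$ and $v'\in Ay'$, some $f\in J(y-y')$ satisfies $f(v-v')\ge0$. Equivalently,
$$\|y-y'\|\le\|y-y'+s(v-v')\|,\qquad s>0.\tag{1.1}$$
We say that $A$ satisfies the *range condition on* a closed convex set $C$ if $\overline{D(A)}\subset C\subset\bigcap_{s>0}R(I+sA)$. The resolvents $J_s=(I+sA)^{-1}$ are nonexpansive, and $A_sx=(x-J_sx)/s$ belongs to $AJ_sx$. If $v\in Ay$, then $y=J_s(y+sv)$, so for $x\in C$
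$$\|J_sx-y\|\le\|x-y\|+s\|v\|,\qquad \|A_sx\|\le\|v\|+\tfrac2s\|x-y\|.\tag{1.2}$$

We study sequences in $C$ that satisfy
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n+\varepsilon_n,\qquad n\ge0,\tag{$\Upsilon$}$$
under the conditions

(a) $\alpha_n\ge0$ and $\bar\alpha=\sup\alpha_n<1$;

(b) $r=\inf r_n>0$;

(c) $\sum\|\varepsilon_n\|<\infty$.

For $\alpha_n=0$ this is the proximal point algorithm; see Rockafellar [16], Brézis and Lions [3], and Bruck and Reich [4]. Kamimura and Takahashi [11] studied the Mann-type version in uniformly convex spaces. Wang, Cho and Qin [17, Theorem 2.3] proved its weak convergence, with two kinds of errors, in uniformly convex Opial spaces. Later results in Hilbert spaces [14] and Hadamard spaces [5] also rest on a uniformly convex geometry.

For a single mapping, uniform convexity is known to be superfluous. Averaged and firmly nonexpansive mappings with fixed points are asymptotically regular in every Banach space, by Ishikawa [10] and by Reich and Shafrir [15]. Edelstein and O'Brien [7] proved weak convergence of averaged iterates on weakly compact convex sets under Opial's condition. One therefore expects [17, Theorem 2.3] to remain true in every reflexive Opial space. We know of no earlier treatment of this question.

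In this paper we show that the expectation is false, and that the weights for which it is true are exactly those with
$$\lim_{n\to\infty}\alpha_n\alpha_{n+k}=0\quad\text{for every }k\ge1.\tag{S}$$
Condition (S) allows, for example, $\alpha_n=\frac12$ at the perfect squares and $\alpha_n\to0$ elsewhere. It reflects a difference between two points and three. In an Opial space, a bounded resolvent step cannot change the weak limit of an average of two approximate zeros with a common weak limit. It can change that of an average of three.

We need three lemmas. A metric space $(Z,\rho)$ is *hyperconvex* if any closed balls $B(z_i,s_i)$ with $\rho(z_i,z_l)\le s_i+s_l$ for all $i,l$ have a common point. Compact intervals and $\ell_\infty^4$ are examples.

**Lemma 1.1** ([1]). *A nonexpansive mapping from a subset of a metric space into a hyperconvex space has a nonexpansive extension to the whole space.*

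The next lemma collects two elementary facts. When spaces are glued at a point, distances between different pieces are measured through that point.

**Lemma 1.2.** (1) *Gluing any family of hyperconvex spaces at one point $o$ gives a hyperconvex space.*

(2) *Let $X$ be a normed space and $Z$ hyperconvex. Suppose that $a_i\in X$, $z_i\in Z$ and $t_i\ge0$ satisfy $\rho(z_i,z_l)\le\|a_i-a_l\|+t_i+t_l$. Then some nonexpansive $G:X\to Z$ satisfies $\rho(Ga_i,z_i)\le t_i$ for all $i$.*

**Proof.** (1) Take balls as in the definition. We may assume that one of them misses $o$; let its centre lie in the piece $Z_0$. If $z_i\notin Z_0$, then $s_i>\rho(z_i,o)$, and we replace $B(z_i,s_i)$ by its subset $B(o,s_i-\rho(z_i,o))$. The pairwise inequalities persist, and all centres now lie in $Z_0$.

(2) Attach to $X$ at each $a_i$ a segment of length $t_i$, send its free end to $z_i$, and apply Lemma 1.1. ∎

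**Lemma 1.3** ([2]). *Let $a_i\in E$ and $g_i\in E^*$ satisfy $\|a_i\|=1$, $\|g_i\|\le1$ and $g_i(a_i)\to1$. Then there are $a_i'\in E$ and $g_i'\in J(a_i')$ with $\|a_i-a_i'\|+\|g_i-g_i'\|\to0$.*

## 2 Main results

**Theorem 2.1.** *Let $E$ be a reflexive Opial space. Let $A$ be an accretive operator with $A^{-1}(0)\ne\emptyset$ which satisfies the range condition on $C$. Let $\{x_n\}\subset C$ satisfy $(\Upsilon)$ and* (a)–(c). *Assume one of the following:*

(i) *condition* (S) *holds;*

(ii) *$J$ is weakly sequentially continuous at zero;*

(iii) *$\{r_n\}$ is bounded or tends to infinity.*

*Then $\{x_n\}$ converges weakly to a zero of $A$.*

**Proof.** Put $y_n=J_{r_n}x_n$ and $v_n=A_{r_n}x_n\in Ay_n$. For $p\in A^{-1}(0)$ we have
$$0\le(1-\alpha_n)(\|x_n-p\|-\|y_n-p\|)\le\|x_n-p\|-\|x_{n+1}-p\|+\|\varepsilon_n\|.$$
Hence $\|x_n-p\|$ and $\|y_n-p\|$ converge to the same limit $\phi(p)$.

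Call a subsequence $\{n_i\}$ *stable* if, for all $l,m\in\mathbb Z$, the following limits exist as $i\to\infty$:
$$\alpha_{n_i+l}\to\hat\alpha_l,\qquad r_{n_i+l}\to\hat r_l\in[r,\infty],\qquad \|v_{n_i+l}\|\to\nu_l,$$
$$\|y_{n_i+l}-y_{n_i+m}\|\to d_{l,m},\qquad y_{n_i+l}\rightharpoonup\hat y_l.$$
By a diagonal argument, every subsequence has a stable subsequence. Fix a stable one. Clearly $\hat r_l=\infty$ implies $\nu_l=0$.

*Step 1. If $\hat r_l<\infty$ for all $l\le N$, then $\nu_N=0$. Consequently, in all cases, $\nu_l=0$ for arbitrarily negative $l$.*

For $h<l$ put $\pi_{l,h}=(1-\hat\alpha_h)\hat\alpha_{h+1}\cdots\hat\alpha_{l-1}$, so that $\sum_{h<l}\pi_{l,h}=1$. Iterating $(\Upsilon)$ gives
$$\limsup_i\|x_{n_i+l}-y_{n_i+m}\|\le\sum_{h<l}\pi_{l,h}d_{h,m}.\tag{2.1}$$
Taking $s=r_nr_{n'}/(r_n+r_{n'})$ in (1.1) gives an inequality familiar from [12]:
$$(r_n+r_{n'})\|y_n-y_{n'}\|\le r_{n'}\|x_n-y_{n'}\|+r_n\|y_n-x_{n'}\|.$$
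Therefore, for $l,m\le N$,
$$\frac1{\hat r_l}\sum_{h<l}\pi_{l,h}(d_{h,m}-d_{l,m})+\frac1{\hat r_m}\sum_{h<m}\pi_{m,h}(d_{l,h}-d_{l,m})\ge0.\tag{2.2}$$

We use a continuous-time variant of the pursuit argument of Cominetti, Soto and Vaisman [6]. Let $Y,Y'$ be independent Markov chains, started at $l,m\le N$, which jump from $h$ to $h'<h$ at rate $\pi_{h,h'}/\hat r_h$. The total jump rates are at most $1/r$. By (2.2), $d_{Y_t,Y'_t}$ is a bounded submartingale. We claim that the chains meet almost surely.

At each site $h<\min\{l,m\}$ they spend times $\hat r_hB_h\chi_h$ and $\hat r_hB_h'\chi_h'$. Here all variables are independent, $B_h,B'_h$ are Bernoulli with mean $1-\hat\alpha_h$, and $\chi_h,\chi_h'$ are standard exponential. Let $D_h$ be the difference of the times at which the chains enter $(-\infty,h]$. It is nonzero almost surely. The increments $D_{h-1}-D_h$ are independent and symmetric, and exceed any given $M$ in modulus with probability at least $(1-\bar\alpha)^2e^{-M/r}$. So $\{D_h\}$ is almost surely unbounded. By symmetry and the zero-one law it is unbounded in both directions, and changes sign infinitely often.

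A change of sign at $h$ requires the leading chain to stay at $h$ longer than $|D_h|$. Given the variables with indices above $h$, this event has probability $(1-\hat\alpha_h)e^{-|D_h|/\hat r_h}$. A meeting at $h$ has conditional probability $(1-\hat\alpha_h)^2e^{-|D_h|/\hat r_h}$. By Lévy's conditional Borel–Cantelli lemma, the first probabilities have infinite sum almost surely. So do the second, and the same lemma proves the claim.

Optional stopping gives $d_{l,m}=0$ for $l,m\le N$. By (2.1), $\nu_N=0$.

*Step 2. Identification of the limit.* If $\nu_l=0$, then $y_{n_i+l}-J_1y_{n_i+l}\to0$ by (1.2). Hence
$$\liminf\|y_{n_i+l}-J_1\hat y_l\|\le\liminf\|y_{n_i+l}-\hat y_l\|,$$
and Opial's condition gives $\hat y_l\in A^{-1}(0)$. It also gives $\phi(\hat y_l)<\phi(p)$ for every other zero $p$. In view of Step 1, $\phi$ has a unique minimizer $z$ on $A^{-1}(0)$, and
$$\nu_l=0\quad\Longrightarrow\quad\hat y_l=z.\tag{2.3}$$

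It suffices to prove that $\hat y_0=z$ for every stable subsequence. Indeed, then $y_n\rightharpoonup z$, and $(\Upsilon)$ gives $\limsup|f(x_n-z)|\le\bar\alpha\limsup|f(x_n-z)|$ for every $f\in E^*$. In case (iii) we have $\nu_0=0$, so that case is settled.

*Step 3. Case* (i). By (S), there is $m$ with $\hat\alpha_l=0$ for all $l\ne m$. Using (1.2), we get
$$x_{n_i+l+1}-y_{n_i+l}\to0\quad\text{and}\quad\nu_{l+1}\le\nu_l\qquad(l\ne m).\tag{2.4}$$
By Step 1, $\nu_l=0$ for all $l\le m$. So we are done if $m\ge0$. By (2.4) we are also done if $\hat r_l=\infty$ for some $l$ with $m<l\le0$.

In the remaining case put
$$p_i=y_{n_i+m-1},\qquad q_i=y_{n_i+m},\qquad \Phi_i(x)=\|x-p_i\|+\|x-q_i\|.$$
The distance from $x_{n_i+m+1}$ to the segment $[p_i,q_i]$ tends to zero, so $\Phi_i(x_{n_i+m+1})\to d_{m-1,m}$. Since $\nu_{m-1}=\nu_m=0$ and $\hat r_l<\infty$, (1.2) gives
$$\Phi_i(y_{n_i+l})\le\Phi_i(x_{n_i+l})+o(1),\qquad m<l\le0.$$
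Together with (2.4), this yields $\limsup\Phi_i(y_{n_i})\le d_{m-1,m}$.

By (2.3), both $y_{n_i}-p_i$ and $y_{n_i}-q_i$ converge weakly to $w=\hat y_0-z$. Suppose $w\ne0$, and pass to a subsequence on which the norms involved converge. Opial's condition gives
$$\lim\Phi_i(y_{n_i}-w)<\lim\Phi_i(y_{n_i})\le\lim\|p_i-q_i\|,$$
which contradicts the triangle inequality.

*Step 4. Case* (ii). We may assume $d=\phi(z)>0$. For large $n$, accretivity provides $g_n\in E^*$ of norm one with
$$g_n(x_n-z)\ge g_n(y_n-z)=\|y_n-z\|.$$
Applying $g_{n+1}$ to $(\Upsilon)$ and using (a), we obtain $g_{n+1}(y_n-z)\to d$.

Suppose $\hat y_l=z$. Lemma 1.3 and (ii) give $g_{n_i+l+1}\rightharpoonup0$. Hence
$$\liminf\|y_{n_i+l+1}-\hat y_{l+1}\|\ge\lim g_{n_i+l+1}(y_{n_i+l+1}-\hat y_{l+1})=d,$$
and Opial's condition forces $\hat y_{l+1}=z$. Step 1 and (2.3) start this induction at some $l\le0$. ∎

The algorithm of [17] is covered, provided of course that its resolvents are defined at the perturbed points.

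**Corollary 2.2.** *Let $E,A,C$ be as in Theorem 2.1, and let $P$ be a nonexpansive retraction of $E$ onto $C$. Let $x_0\in C$ and*
$$x_{n+1}=\alpha_nx_n+\beta_nJ_{r_n}(x_n+e_{n+1})+\gamma_nPf_n,$$
*where $x_n+e_{n+1}\in R(I+r_nA)$, the three weights are nonnegative with sum one, $\{f_n\}$ is bounded, and $\sum(\gamma_n+\|e_{n+1}\|)<\infty$. Assume* (a), (b) *and one of* (i)–(iii). *Then $\{x_n\}$ converges weakly to a zero of $A$.*

**Proof.** The sequence stays in $C$. It is bounded, because $\|x_{n+1}-p\|\le\|x_n-p\|+\|e_{n+1}\|+\gamma_n\|f_n-p\|$ for each zero $p$. Thus $(\Upsilon)$ holds with $\|\varepsilon_n\|\le\|e_{n+1}\|+\gamma_n\|Pf_n-J_{r_n}x_n\|$, which is summable. ∎

We now show that (S) cannot be weakened.

**Theorem 2.3.** *There is an Opial space $E$, isomorphic to $\ell_2$, with the following property. If $\{\alpha_n\}$ satisfies* (a) *but not* (S), *then there are a nonexpansive $T:E\to E$ with $T0=0$, step sizes $r_n\ge1$ and a point $x_0$ such that, for the $m$-accretive operator $A=I-T$, the sequence*
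$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$$
*does not converge weakly.*

**Proof.** The orbit will travel through infinitely many four-dimensional blocks. In each block it forms an average of three approximate zeros. A step of size one then moves a fixed part of its norm into a fixed direction, and very large steps move that part back.

*Step 1. The space.* Let $W=\mathbb R\times\ell_2$, with
$$\|(t,v)\|=\max\Big\{\sup_{l\ge1}|t-v_l|,\ \tfrac12|t|+\|v\|_2\Big\}.$$
Let $X$ consist of the square summable sequences $x=(x(j))_{j\ge0}$ of elements of $\ell_\infty^4$, with the norm
$$\|x\|=\sup\Big\{\sum_j\kappa_j\|x(j)\|_\infty:\ 0\le\kappa_j\le1,\ \sum_j\kappa_j^2\le4\Big\}.$$
This is the classical interpolation norm between $\ell_1$ and $\ell_2$, applied to the blocks. If at most four blocks of $x$ are nonzero, then $\|x\|=\sum_j\|x(j)\|_\infty$. Put $E=W\oplus_1X$. This space is isomorphic to $\ell_2$.

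If $(t_n,v_n)\rightharpoonup0$ in $W$ and its norms tend to $d$, then $t_n\to0$ and $\|v_n\|_2\to d$. Hence
$$\liminf\|(t_n,v_n)+(t,v)\|\ge\tfrac12|t|+(d^2+\|v\|_2^2)^{1/2}.$$
If $x,x'\in X$ occupy disjoint sets of blocks, multiplying their admissible weights by $\cos\vartheta$ and $\sin\vartheta$ shows that $\|x+x'\|^2\ge\|x\|^2+\|x'\|^2$. By truncation, $x_n\rightharpoonup0$ and $\|x_n\|\to d$ imply $\liminf\|x_n+x\|^2\ge d^2+\|x\|^2$. So $W$ and $X$ are Opial spaces. Passing to subsequences on which the norms of both components converge shows that $E$ is one too.

Write $x(j,i)$, $0\le i\le3$, for the coordinates of the $j$th block $F_j$, and $b_i^j$ for its unit vectors. Put
$$p_i^j=b_0^j+b_i^j\quad(i=1,2,3),\qquad h^j=-b_0^j+b_1^j+b_2^j+b_3^j.$$
Let $\tau\in E^*$ be given by $\tau(t,v)=t$ on $W$ and $\tau=0$ on $X$. Then $\|\tau\|=1$, and $\|\omega\|=\tau(\omega)$ on the convex cone
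$$K=\{(t,v): v_l\ge0\text{ for all }l,\ \|v\|_2\le t/2\}.$$
Let $w=(1,0)\in K$ and $I_l=(2^{-l},2^{1-l}]$. Define $u:\mathbb R\to K$ by $u(s)=0$ for $s\le0$ and
$$u(s)=\Big(s,\ \big(\tfrac12|I_l\cap[0,s]|\big)_{l\ge1}\Big),\qquad s\ge0,$$
where $|\cdot|$ denotes length. The increments of $u$ lie in $K$, so $u$ is nonexpansive.

*Step 2. A model orbit.* There are $k\ge1$ and $a\in(0,\frac12]$ such that $\alpha_n\le1-a$ for all $n$, and $\alpha_n,\alpha_{n+k}\ge a$ for infinitely many $n$. Put
$$\eta=\frac{a^2}{8k},\qquad \delta_n=\frac{a\eta}{100k}2^{-n},\qquad c=\tfrac12\big(u(\eta)+\eta w\big)\in K.$$
Thus $\|c\|=\tau(c)=\eta$. Choose $0=m_1<n_1<m_2<n_2<\cdots$ with
$$\alpha_{n_j},\alpha_{n_j+k}\ge a,\qquad (1-a)^{n_j-m_j}\le\delta_j,\qquad(1-a)^{m_{j+1}-n_j-k-2}\le\delta_j.$$
*Stage $j$* consists of the indices $m_j\le n<m_{j+1}$. Put $n_j^*=n_j+k+1$.

Set $\bar x_{m_j}=p_3^{j-1}$ and $\bar x_{n_j}=p_1^j$. Define all other terms by $\bar x_{n+1}=\alpha_n\bar x_n+(1-\alpha_n)\bar y_n$, where $\bar y_n$ is given by the table.

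| index | $\bar y_n$ | type |
|---|---|---|
| $m_j\le n<n_j$ | $p_1^j$ | long |
| $n=n_j$ | $p_2^j$ | long |
| $n_j<n<n_j+k$ | $\bar x_n+2\eta b_3^j$ | short |
| $n=n_j+k$ | $p_3^j$ | long |
| $n=n_j^*$ | $\bar x_n+\eta h^j+c$ | short |
| $n_j^*<n<m_{j+1}$ | $p_3^j$ | long |

Within stage $j$, write $\alpha=\alpha_{n_j}$ and $\alpha'=\alpha_{n_j+k}$. In the coordinates of $F_j$,
$$\bar x_n=(1,\alpha,1-\alpha,s_n),\qquad0\le s_n\le2(n-n_j-1)\eta\qquad(n_j<n\le n_j+k).$$
Next, $\bar x_{n_j^*}=(1,\theta_1,\theta_2,\theta_3)$, where
$$\theta_1=\alpha'\alpha,\qquad\theta_2=\alpha'(1-\alpha),\qquad\theta_3=1-\alpha'+\alpha's_{n_j+k}.$$
Each $\theta_i$ is at least $a^2=8k\eta$, and their sum is at most $1+2k\eta$. So
$$\theta_i+\theta_{i'}\le1-4\eta\qquad(i\ne i').\tag{2.5}$$
All $\bar x_n$ and $\bar y_n$ therefore lie in the unit ball. The prescribed values $\bar x_{n_j}$ and $\bar x_{m_{j+1}}$ each differ by at most $2\delta_j$ from what the recursion would give. Moreover,
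$$\tau(\bar x_{n_j})=0,\qquad\tau(\bar x_{n_j^*+1})\ge a\eta.\tag{2.6}$$

For a long index $n$ of stage $j$, write $\bar x_n=\omega_n+x_n'$, with $\omega_n$ on the segment $[0,c]$ and $x_n'\in X$. Put
$$\xi_n=x_n'+\tau(\omega_n)b_0^j+\delta_n(b_0^j-b_2^j-b_3^j).$$
Then $\xi_n\in F_{j-1}+F_j$ and $\|\xi_n\|\le2$. The table shows that, if $\bar y_n=p_i^j$, then
$$\xi_n(j-1,0)+\xi_n(j,0)=1+\delta_n,\qquad \xi_n(j,i')=-\delta_n\quad(i<i'\le3).\tag{2.7}$$

*Step 3. The step sizes and the mapping on $W$.* For $\omega\in W$ put
$$\psi(\omega)=\tfrac12\big(\tau(\omega)+\eta-\|c-\omega\|\big),\qquad \lambda(\omega)=\tfrac12\big(\tau(\omega)-\eta+\|c-\omega\|\big).$$
Then $\lambda\ge0$ on $W$ and $\psi\ge0$ on $K$. Both $\psi+\lambda$ and $\psi-\lambda$ are nonexpansive, so
$$|\psi(\omega)-\psi(\omega')|+|\lambda(\omega)-\lambda(\omega')|\le\|\omega-\omega'\|.\tag{2.8}$$

The nonexpansive mapping $V=u\circ\psi$ fixes $0$ and no other point. Indeed, let $s>0$. For large $l$, the $l$th $\ell_2$-coordinate of $c-u(s)$ is $-|I_l|/4$. Hence $\|c-u(s)\|>\eta-s$, so $\psi(u(s))<s$ and $Vu(s)\ne u(s)$.

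For $\omega\in K$ and $t>0$, let $\sigma=\sigma(t,\omega)$ solve $\sigma+t(\sigma-V\sigma)=\omega$. Then $\|\sigma\|\le\|\omega\|$. Also $\sigma\in K$, since it is a convex combination of $\omega$ and $V\sigma$. Applying $\tau$ gives
$$t\lambda(\sigma)=\tau(\omega)-\tau(\sigma).\tag{2.9}$$
As $t\to\infty$, we have $\sigma-V\sigma\to0$, while $V\sigma$ stays in the compact set $u([0,\|\omega\|])$. Every cluster point is fixed by $V$, so $\sigma(t,\omega)\to0$.

Put $r_n=1$ for short $n$. For long $n$, write $n^+$ for the next long index and $\sigma_n=\sigma(r_n,\omega_n)$. Choose these step sizes successively so large that
$$r_n\ge3/\delta_n,\qquad\|\sigma_n\|\le\delta_n,\qquad r_{n^+}\ge3(1+r_n)/\delta_n.\tag{2.10}$$
Let $g:\mathbb R\to X$ be the nonexpansive curve with $g(0)=0$ which is constant on each component of $\mathbb R\setminus[0,1/r_0]$ and has derivative $b_0^j$ on $(1/r_{n^+},1/r_n)$ for each long $n$ of stage $j$. For such $n$,
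$$r_n\|g(s)-sb_0^j\|\le2r_n/r_{n^+}\le\delta_n,\qquad0\le s\le1/r_n.\tag{2.11}$$
Define $T_1:W\to E$ by
$$T_1\omega=u(\psi(\omega))+g(\lambda(\omega)).$$
It is nonexpansive by (2.8), and $T_10=0$, $T_1c=u(\eta)$.

*Step 4. The mapping on $X$.* To each block $F_j$, $j\ge1$, attach a segment of length $\eta$ at the point
$$o_j=\bar x_{n_j^*}+2\eta h^j,$$
and call its free end $o_j^*$. Glue the resulting spaces at their origins. By Lemma 1.2(1) we obtain a hyperconvex space $(Z,\rho)$. On $\bigcup_jF_j$, the metric $\rho$ agrees with that of $X$.

Let $U:Z\to E$ be the inclusion on each $F_j$, and let it send the point of the $j$th segment at distance $s$ from $o_j$ to $o_j+sw$. It is isometric on every piece, hence nonexpansive.

For $n$ in stage $j$, define $\zeta_n\in X$ and $z_n\in Z$ by
$$(\zeta_n,z_n)=\begin{cases}\big(\bar y_n+\frac{\xi_n-\bar y_n}{1+r_n},\ \bar y_n\big),&n\text{ long},\\[2pt] (\bar y_n,\ \bar y_n+2\eta b_3^j),&n_j<n<n_j+k,\\[2pt] (\bar x_n+\eta h^j,\ o_j^*),&n=n_j^*.\end{cases}$$
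We verify the hypothesis of Lemma 1.2(2) for these pairs together with $(0,0)$.

*Long indices.* Let $z_n=p_i^j$. Let $q\ne z_n$ be either $0$ or $z_m$ for a long $m>n$. Take
$$f(x)=\begin{cases}x(j-1,0)+x(j,0),&q=0,\\ x(j-1,0)+x(j,0)-x(l,0),&q=p_{i'}^l,\ l>j,\\ -x(j,i'),&q=p_{i'}^j,\ i'>i.\end{cases}$$
Then $\|f\|\le1$ and $f(z_n-q)=\|z_n-q\|$. By (2.7), $f(\xi_n-z_n)=\delta_n$. Thus
$$\|\zeta_n-q\|\ge\|z_n-q\|+\frac{\delta_n}{1+r_n}.$$
By (2.10), $\|\zeta_m-z_m\|\le3/(1+r_m)\le\delta_n/(1+r_n)$. Consequently
$$\rho(z_n,0)\le\|\zeta_n\|,\qquad\rho(z_n,z_m)\le\|\zeta_n-\zeta_m\|\tag{2.12}$$
for all long $n,m$, the case $z_n=z_m$ being trivial.

*Short indices of one stage.* We claim that (2.12) holds for these as well, and that
$$\rho(z_n,p_i^j)\le\|\zeta_n-p_i^j\|,\qquad i=1,2,3.\tag{2.13}$$

If $n_j<n<n_j+k$, then
$$\zeta_n=(1,\alpha,1-\alpha,s_n+2\eta),\qquad z_n=(1,\alpha,1-\alpha,s_n+4\eta),$$
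and $s_n+4\eta\le2k\eta\le a$. Both points have distances $1$, $1-\alpha$ and $\alpha$ from $0$, $p_1^j$ and $p_2^j$, respectively. The point $z_n$ is at least as close to $p_3^j$ as $\zeta_n$ is. For two such indices, $z_n-z_m=\zeta_n-\zeta_m$.

For the index $n_j^*$, (2.5) gives $\|o_j\|=1-2\eta$ and $\|o_j-p_i^j\|=1-\theta_i-2\eta$. Hence
$$\rho(o_j^*,0)=1-\eta\le\|\zeta_{n_j^*}\|,\qquad\rho(o_j^*,p_i^j)=1-\theta_i-\eta\le\|\zeta_{n_j^*}-p_i^j\|.$$

It remains to compare $n_j^*$ with an index $n_j<n<n_j+k$. The last coordinate of $o_j-z_n$ is $\theta_3-s_n-2\eta\ge1-\alpha'-2k\eta$. The other three have modulus at most $(1-\alpha')(1-a)\le1-\alpha'-a^2$, which is smaller. So $\rho(o_j^*,z_n)=\theta_3-s_n-\eta$. This is the last coordinate of $\zeta_{n_j^*}-\zeta_n$, and the claim follows.

*The remaining pairs.* Let $n$ be short and in stage $j$. If $\zeta_m$ vanishes in block $j$, then
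$$\rho(z_n,z_m)\le\rho(z_n,0)+\rho(z_m,0)\le\|\zeta_n\|+\|\zeta_m\|=\|\zeta_n-\zeta_m\|.$$
The only case left is that of a long $m$ in stage $j$ or $j+1$. Then $\rho(z_n,z_m)\le\|\zeta_n-z_m\|$, by (2.13) or by measuring through the origin. Since $\|\zeta_m-z_m\|\le\delta_m\le\delta_{m_j}$, we get
$$\rho(z_n,z_m)\le\|\zeta_n-\zeta_m\|+\delta_{m_j}.$$

Lemma 1.2(2) now gives a nonexpansive $G:X\to Z$ such that $T_2=U\circ G$ satisfies $T_20=0$ and
$$T_2\zeta_n=\bar y_n\quad(n\text{ long}),\qquad\|T_2\zeta_n-Uz_n\|\le\delta_{m_j}\quad(n\text{ short, in stage }j).$$

*Step 5. Divergence.* Define
$$T(\omega+x)=T_1\omega+T_2x,\qquad\omega\in W,\ x\in X.$$
Because $E$ is an $\ell_1$-sum, $T$ is nonexpansive. Also $T0=0$. Put $A=I-T$.

Let $n$ be long and in stage $j$. By construction,
$$(I+r_nA)(\sigma_n+\zeta_n)=\omega_n+\xi_n-r_ng(\lambda(\sigma_n)).$$
By (2.9), $0\le\lambda(\sigma_n)\le1/r_n$, and the right side equals
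$$\bar x_n+\tau(\sigma_n)b_0^j+\delta_n(b_0^j-b_2^j-b_3^j)-r_n\big(g(\lambda(\sigma_n))-\lambda(\sigma_n)b_0^j\big).$$
By (2.10) and (2.11), this is within $3\delta_n$ of $\bar x_n$. Since $\|\sigma_n+\zeta_n-\bar y_n\|\le2\delta_n$, we obtain
$$\|J_{r_n}\bar x_n-\bar y_n\|\le5\delta_n.$$

Let $n$ be short and in stage $j$. If $n\ne n_j^*$, then $Uz_n=2\bar y_n-\bar x_n$. If $n=n_j^*$, then
$$T_1c+Uz_n=u(\eta)+o_j+\eta w=2\bar y_n-\bar x_n.$$
In both cases $\|(I+A)\bar y_n-\bar x_n\|\le\delta_{m_j}$, so $\|J_1\bar x_n-\bar y_n\|\le\delta_{m_j}$.

Start the exact algorithm at $x_0=\bar x_0$. Each of its steps is nonexpansive, and each stage has $k$ short indices. Adding the errors from the long indices, the short indices and the prescribed values gives
$$\sup_n\|x_n-\bar x_n\|\le(5+k+4)\sum_{n\ge0}\delta_n\le\frac{a\eta}5.$$
By (2.6), $\tau(x_{n_j})\le a\eta/5$ and $\tau(x_{n_j^*+1})\ge4a\eta/5$ for all $j$. So $\{x_n\}$ does not converge weakly. ∎

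The example also fits the scheme of [17] with positive $\gamma_n$. Take $C=E$, $P=I$, $e_n=0$, $f_n=J_{r_n}x_n$ and any summable $\gamma_n\in(0,1-\alpha_n)$. Combining the two theorems answers our question.

**Corollary 2.4.** *For $\{\alpha_n\}$ satisfying* (a), *the following are equivalent.*

(1) *$\alpha_n\alpha_{n+k}\to0$ for every $k\ge1$.*

(2) *In every reflexive Opial space, for every accretive operator that has a zero and satisfies the range condition on $C$, every sequence in $C$ satisfying $(\Upsilon)$,* (b) *and* (c) *converges weakly to a zero.*

(3) *Statement* (2) *holds for Opial spaces isomorphic to $\ell_2$, everywhere defined Lipschitz $m$-accretive operators, and $\varepsilon_n=0$.*

## 3 Applications

We first apply the results to fixed points of nonexpansive mappings.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a reflexive Opial space, and let $T:C\to C$ be nonexpansive with a fixed point. Let $\mu_n>0$ with $\sup\mu_n<1$, let $\{\alpha_n\}$ satisfy* (a), *and let*
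$$x_0\in C,\qquad y_n=\mu_nx_n+(1-\mu_n)Ty_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.$$
*If* (S) *holds, then $\{x_n\}$ converges weakly to a fixed point of $T$. If* (S) *fails, then weak convergence fails for some choice of the space, $C$, $T$, $\{\mu_n\}$ and $x_0$.*

**Proof.** By the contraction principle, $A=I-T$ satisfies the range condition on $C$. We have $y_n=J_{r_n}x_n$ with $r_n=(1-\mu_n)/\mu_n$. Apply Theorems 2.1 and 2.3. ∎

Next we give two classes of spaces, not necessarily strictly convex, in which (S) is not needed. The first uses the smoothness assumption of the Halpern-type theorem in [17].

**Theorem 3.2.** *Let $E$ be either a reflexive Opial space with a uniformly Gâteaux differentiable norm, or an $\ell_p$-sum of finite-dimensional normed spaces with $1<p<\infty$. Let $A$ be accretive, have a zero and satisfy the range condition on $C$. Then every sequence in $C$ satisfying $(\Upsilon)$ and* (a)–(c) *converges weakly to a zero of $A$.*

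**Proof.** We check condition (ii) of Theorem 2.1. Let $a_i\rightharpoonup0$ and $f_i\in J(a_i)$. Passing to subsequences, we may assume $\|a_i\|\to d>0$.

In the first case we use an observation of Gossez and Lami Dozo [8]. For fixed $h$,
$$\|a_i+sh\|=\|a_i\|+sf_i(h)/\|a_i\|+o(s)$$
uniformly for large $i$. Opial's condition, applied along subsequences with both signs of $s$, gives $f_i(h)\to0$.

In the second case $E$ is reflexive. It is an Opial space, since $\|a_i+a\|^p\to d^p+\|a\|^p$ exactly as in $\ell_p$ (see [9]). Equality in Hölder's inequality gives $\|f_i(j)\|=\|a_i\|^{2-p}\|a_i(j)\|^{p-1}\to0$ for each block $j$. Hence $f_i\rightharpoonup0$. ∎
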